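# Delay-Aware Fronthaul Allocation with Short Slots: Tractable under Zero Forcing at Any Coupling, Inapproximable under Successive Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Lau and Peng proposed a low-complexity delay-aware fronthaul allocation for the uplink of a cloud radio access network (C-RAN) with zero-forcing (ZF) detection, by exploiting weak cross links. In this paper, we ask whether the weak coupling or the receiver makes their problem tractable. Under ZF, we show that one minimum cut of polynomial size solves the non-convex per-stage problem globally, to any prescribed additive accuracy, for every channel matrix. This gives a policy within a factor $1+\epsilon$ of the ZF optimum for arbitrary path gains, provided that the load is strictly stabilizable and the slot is shorter than an explicit threshold. Under successive interference cancellation (SIC), the optimal cost is NP-hard to approximate within any constant factor. This holds with Rayleigh fading, short slots and cross gains that are an arbitrarily small fraction of the home gains, on instances with two fronthaul prices and a large constant signal-to-noise ratio (SNR). Finally, a per-slot fronthaul budget reverses the comparison: the SIC problem has approximation threshold $1-1/\mathrm e$ unless P = NP, while the ZF problem inherits the hardness of densest $k$-subgraph.

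**Index Terms:** cloud radio access networks, fronthaul link, Markov decision process, minimum cut, hardness of approximation

## I. Introduction

In a C-RAN, radio units (RUs) quantize what they receive and forward it to a baseband unit (BBU), which decodes the user equipments (UEs). Fronthaul capacity is costly and traffic is bursty, so the quantizer resolutions should follow both the channels and the queues.

Several lines of work address this allocation. In [1], it is formulated as an average cost Markov decision process (MDP) under ZF, and an algorithm is proposed with an optimality claim for short slots and small cross link gains. In [2], the weighted sum rate under SIC and a sum fronthaul budget is optimized locally. In [3], sum-rate maximization is shown to be convex when Wyner–Ziv compression is combined with joint decompression and decoding, which does not cover the separate quantizers of [1]. In [4], the weighted sum rate under optimal decoding is shown to be submodular in the choice of beams and converter resolutions, which gives a constant-factor approximation. Recent bit allocation designs use metaheuristics [5] or block coordinate descent [6]. The related power control problem is NP-hard [7]. However, to our knowledge, no efficient algorithm with a global guarantee is known for the problem of [1] at general coupling, and no hardness result is known for it under either receiver.

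In [1], ZF is a modeling assumption and weak coupling is the structure to be exploited. We ask which of the two the tractability depends on. There are two technical challenges.

- **Challenges due to the Non-Concave Rates:** Away from weak coupling, the ZF rates are not concave in the fronthaul capacities, so local optimality certifies nothing.
- **Challenges due to Fading and Queueing:** A hard channel matrix does not make the MDP hard. The channel is random, and a policy may postpone traffic and time-share among allocations.

We overcome the first challenge by observing that ZF makes the fronthaul links *complements*: a finer quantizer at one RU raises the value of every other link. For the second, we show that a dominant home UE imposes a fixed charge on its RU, which under SIC can be shared by neighbors received at different power levels. This embeds set cover in a way that survives fading and time-sharing. Table I summarizes the results.

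**Table I. Approximation in polynomial time, relative to the optimum for the same receiver**

| | Priced fronthaul with queues | Per-slot fronthaul budget |
|---|---|---|
| ZF | $1+\epsilon$ at any coupling, for short slots and strictly stabilizable load (Theorem 2) | No constant factor, assuming the hardness of densest $k$-subgraph in [8] (Theorem 4) |
| SIC | No constant factor unless P = NP, even at weak coupling (Theorem 3) | $1-1/\mathrm e-\epsilon$, tight unless P = NP (Theorem 4) |

Several tools are borrowed. The graph combines the level chains of [9] with auxiliary variables as in [10], and the tractability of continuous submodular minimization in general is developed in [11]. The step from a per-stage solver to a policy is the drift-plus-penalty method [12]. The power levels follow the deterministic model of [13]. Supermodularity also appears in [1], following [14], but there it concerns a pricing game and is used only for convergence.

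Section II gives the model and Section III the control problem. Sections IV and V treat ZF and SIC, Section VI treats per-slot budgets, and Section VII concludes.

## II. System Model

We use the model of [1] and add a second receiver. Logarithms are to base 2.

### A. Wireless Access Link Model

There are $K$ cells, each with one single-antenna UE and one single-antenna RU. Slots have duration $\tau$. The RUs receive $\mathbf y=\mathbf H\mathbf x+\mathbf z$, with independent Gaussian inputs of power $P$ and noise of power $N_0$.

**Assumption 1 (Channel Model).** $H_{kj}(t)=\sqrt{L_{kj}}\,\widetilde H_{kj}(t)$, where the $\widetilde H_{kj}(t)$ are i.i.d. $\mathcal{CN}(0,1)$ over $k,j,t$. The home gains $L_{kk}$ are positive, and the cross gains $L_{kj}$, $k\ne j$, are nonnegative.

### B. Fronthaul Link Model

RU $j$ quantizes its signal with capacity $C_j\ge0$. This adds independent Gaussian noise of power

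$$N_j=\frac{Y_j}{2^{C_j}-1},\qquad Y_j=N_0+P\sum_l|H_{jl}|^2 .$$

We take $N_j=\infty$ when $C_j=0$, and $0\cdot\infty=0$. The quantized vector is $\widehat{\mathbf y}$.

### C. Throughput with Cloud Baseband Processing

**Assumption 2 (Receiver).** The BBU uses one of the following receivers.

- *ZF* [1]. With $\mathbf S=\mathbf H^{-1}$ and $\phi(z)=\log(1+P/z)$,
$$R_k=\phi(Z_k),\qquad Z_k=\sum_j|S_{kj}|^2(N_0+N_j).\tag{1}$$
- *SIC* [2]. The BBU may select any rate vector $\mathbf R\ge\mathbf 0$ with
$$\sum_{k\in\mathcal U}R_k\le\log\det\!\big(\mathbf I+P\,\mathbf H_{\mathcal U}^H\,\mathrm{diag}(\mathbf p)\,\mathbf H_{\mathcal U}\big)\quad\text{for all }\mathcal U\subseteq\{1,\dots,K\},\tag{2}$$
where $p_j=1/(N_0+N_j)$ and $\mathbf H_{\mathcal U}$ consists of the columns in $\mathcal U$.

The region (2) is the multiple access capacity region from $\mathbf x$ to $\widehat{\mathbf y}$, so it contains the ZF rates. Since $I(\mathbf x;\widehat{\mathbf y})\le\sum_jI(y_j;\widehat y_j)$, both receivers satisfy

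$$\sum_kR_k\le\sum_jC_j,\qquad R_k\le R_k^{\max}\triangleq\log\Big(1+\frac P{N_0}\sum_j|H_{jk}|^2\Big).\tag{3}$$

### D. Queue Dynamics

The queues start empty and evolve as

$$Q_k(t+1)=\max\{Q_k(t)-R_k(t)\tau,0\}+A_k(t)\tau .$$

**Assumption 3 (Source Model).** The $A_k(t)\ge0$ are i.i.d. over slots, and independent across UEs and of the channel. They have mean $\lambda_k>0$ and a finite second moment, and their law does not depend on $\tau$.

With $B_k=\mathbb E[A_k^2]+\mathbb E[(R_k^{\max})^2]$, we will use the standard inequality

$$Q_k(t+1)^2\le Q_k(t)^2+2\tau Q_k(t)\big(A_k(t)-R_k(t)\big)+\tau^2\big(A_k(t)^2+R_k(t)^2\big).\tag{4}$$

## III. A Control Framework for Fronthaul Allocation

### A. Fronthaul Allocation Policy

A policy $\Omega$ chooses $\mathbf C(t)$, and under SIC also $\mathbf R(t)$, from $\mathbf H(t)$, $\mathbf Q(t)$ and the past. It may be randomized. Our lower bounds hold for all such policies, and the policies we construct are stationary.

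### B. Problem Formulation

For delay weights $\beta_k>0$ and fronthaul prices $\gamma_k>0$, let

$$J_T(\Omega)=\frac1T\sum_{t=0}^{T-1}\mathbb E\sum_k\Big(\beta_k\frac{Q_k(t)}{\lambda_k}+\gamma_kC_k(t)\Big).$$

**Problem 1 (Delay-Aware Fronthaul Allocation [1]).** Minimize $\limsup_TJ_T(\Omega)$. The infimum is denoted by $\theta^*$.

We call $\Omega$ *$\kappa$-approximate* if $J_T(\Omega)\le\kappa\theta^*$ for every $T$. Requiring this at every horizon prevents a policy from hiding an exhaustive search in a long transient.

For weights $\mathbf w\ge\mathbf 0$, let $W(\mathbf C)$ be the largest value of $\mathbf w\cdot\mathbf R$ that the receiver supports. The per-stage problem of [1] is

$$\max_{\mathbf C\ge\mathbf 0}\ F(\mathbf C),\qquad F(\mathbf C)=W(\mathbf C)-\boldsymbol\gamma\cdot\mathbf C.\tag{5}$$

We write $\Gamma=\sum_j\gamma_j$.

## IV. Low-Complexity Fronthaul Allocation under Zero Forcing

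### A. Complementarity of the Fronthaul Links

The two receivers have opposite structures.

**Lemma 1 (Complements and Substitutes).** Under ZF, $W$ is supermodular in $\mathbf C$. Under SIC, $W$ is a concave nondecreasing function of $\mathbf p$, and each $\partial W/\partial p_j$ is nonincreasing in every coordinate. In particular, $W$ is then submodular in $\mathbf C$.

*Proof:* See Appendix A. The SIC part is essentially the observation of [4].

**Remark 1 (Failure of Concavity).** Along $\mathbf C=c\mathbf 1$, the second derivative of the ZF rate $R_k$ at $c=0$ has the sign of $\sum_j|S_{kj}|^2(Y_j-2N_0)-P$. At high SNR this is positive for some $k$, unless the rows of $\mathbf H$ are orthogonal. Moreover, if $K\ge2$ and $\mathbf S$ has no zero entry, then $\mathbf C=\mathbf 0$ is a coordinatewise maximum of (5) for all weights.

**Remark 2 (Consequences of Lemma 1).** By Topkis's theorem [15], the largest solution of (5) under ZF is nondecreasing in $\mathbf w$. Thus a higher priority in one cell never reduces the fronthaul of another. If each $C_j$ is restricted to a finite list, such as integer bit widths, then (5) is solved exactly in polynomial time by submodular minimization [16].

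### B. Global Solution of the Per-Stage Problem

The function $\phi$ is convex. Its tangent at the point where $\phi=r$ is $z\mapsto a(r)-b(r)z$, where

$$a(r)=r+\frac{1-2^{-r}}{\ln2},\qquad b(r)=\frac{(2^r-1)^2}{2^rP\ln2}.$$

Both functions are increasing and vanish at $r=0$. For an accuracy $\Delta\in(0,1]$, set

$$m=\left\lceil\frac1\Delta\log\Big(1+\frac{N_0+P\|\mathbf H\|_F^2}{(2^\Delta-1)N_0}\Big)\right\rceil .$$

Let $a_i=a(i\Delta)-a((i-1)\Delta)$ and $b_i=b(i\Delta)-b((i-1)\Delta)$. Let $\nu_l=(2^{(l-1)\Delta}-1)^{-1}-(2^{l\Delta}-1)^{-1}$, and let $Z_k^0$ be the value of $Z_k$ at $\mathbf C=m\Delta\mathbf 1$.

**Definition 1 (Allocation Graph).** The graph has a source, a sink, UE nodes $u_{ki}$ for $1\le i\le m$, and link nodes $v_{jl}$ for $2\le l\le m$. Its arcs are as follows.

| Arc | Capacity |
|---|---|
| source $\to u_{ki}$ | $w_ka_i$ |
| $u_{ki}\to$ sink | $w_kb_iZ_k^0$ |
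| $u_{ki}\to v_{jl}$ | $w_kb_i\lvert S_{kj}\rvert^2Y_j\nu_l$ |
| $v_{jl}\to$ sink | $\gamma_j\Delta$ |
| $u_{k,i+1}\to u_{ki}$ and $v_{j,l+1}\to v_{jl}$ | $\infty$ |

**Theorem 1 (Global Optimality by One Minimum Cut).** Consider ZF with any invertible $\mathbf H$ and any $\mathbf w\ge\mathbf 0$. Take a minimum cut of the allocation graph, and let $\widehat C_j=\Delta(1+n_j)$, where $n_j$ is the number of nodes $v_{jl}$ on the source side. Then

$$F(\widehat{\mathbf C})\ge\max_{\mathbf C\ge\mathbf 0}F(\mathbf C)-\Delta\Big(2\sum_kw_k+\Gamma\Big).$$

The computation takes $O(K^3m^3)$ arithmetic operations.

*Proof:* See Appendix B.

The size of the graph does not depend on the queue lengths or on the conditioning of $\mathbf H$.

### C. Fronthaul Allocation Algorithm

**Assumption 4 (Strictly Stabilizable Load).** There are $\sigma\in(0,1]$ and $C_0<\infty$ such that the ZF rates at $\mathbf C=C_0\mathbf 1$ satisfy $\mathbb E[R_k]\ge(1+\sigma)\lambda_k$ for all $k$.

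By monotone convergence, this holds throughout the interior of the ZF stability region. Define

$$\theta_0=\gamma_{\min}\sum_k\lambda_k,\qquad G_1=\frac{C_0\Gamma}{\sigma\theta_0},\qquad G_2=\frac1{\theta_0}\sum_k\frac{\beta_kB_k}{\lambda_k^2}.$$

Both $G_1$ and $G_2$ are ratios of sums over cells. They stay bounded as $K$ grows if $\sigma$, $C_0$ and the per-cell parameters stay in fixed ranges.

**Algorithm 1 (Minimum-Cut Fronthaul Allocation).** Given $\epsilon\in(0,1]$, set $\eta=\epsilon/(4G_1)$ and $\Delta=\min\{1,\eta\lambda_{\min}/4\}$. In each slot:

1. Set $w_k=2\beta_kQ_k/(\eta\lambda_k^2)$.
2. Build the allocation graph for the current $\mathbf H$.
3. Allocate the capacities $\widehat{\mathbf C}$ of Theorem 1.

**Theorem 2 (Near-Optimality at Any Coupling).** Under ZF and Assumptions 1, 3 and 4, Algorithm 1 satisfies

$$J_T\le\Big(1+\frac\epsilon2+\frac{4G_1G_2\tau}\epsilon\Big)\theta^*\quad\text{for every }T.$$

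It is therefore $(1+\epsilon)$-approximate whenever $\tau\le\epsilon^2/(8G_1G_2)$. Its work per slot is polynomial in $K$, $1/\epsilon$, $G_1/\lambda_{\min}$ and $\log(2+P\|\mathbf H\|_F^2/N_0)$.

*Proof:* See Appendix C.

The analysis in [1] needs two limits, short slots and small cross gains. Theorem 2 needs only the first, and its bound is explicit.

## V. Hardness of Fronthaul Allocation under Successive Decoding

A quantizer resolves its input from the strongest signal downward. An RU with a dominant home UE must therefore spend many bits before any neighbor becomes visible. Once these bits are paid for, SIC can decode several neighbors from that RU, provided that their power levels are well separated. The RU then behaves as a set in a covering problem.

A *polynomial-time policy* is a randomized algorithm that reads the instance and polynomially many digits of the observed states, and acts in slot $t$ in time polynomial in $K$ and $t$.

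**Theorem 3 (Inapproximability at Weak Coupling).** For every $\kappa\ge1$ and $\delta_0\in(0,1]$, there are $\tau_1>0$ and a class of networks satisfying Assumptions 1 and 3 with these properties:

- $L_{kk}=1$ and $L_{kj}\le\delta_0$ for $k\ne j$, and each cell is coupled to a bounded number of others.
- $\beta_k=1$, the prices take two values, and all parameters come from a finite set that depends only on $\kappa$ and $\delta_0$.
- Assumption 4 holds with $\sigma=1$, and $G_1,G_2$ are bounded independently of $K$.

For every fixed rational $\tau\in(0,\tau_1]$, the following hold on this class under SIC.

1. Approximating $\theta^*$ within a factor $\kappa$ is NP-hard.
2. No polynomial-time policy is $\kappa$-approximate, unless NP = RP.

*Proof:* See Appendix D.

For a sufficiently short slot, chosen independently of $K$, Theorems 2 and 3 thus apply to the same networks. Only the receiver differs.

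**Remark 3 (Scope of Theorem 3).** The coupling is weak relative to the home gains, not relative to the noise. The SNR and the price ratio are independent of $K$, but they grow very quickly with $\kappa$, and the SNR also grows with $1/\delta_0$. The theorem does not concern the limit $\delta_0\to0$ at fixed SNR. Appendix D also shows that claims 1 and 2 hold with equal prices if weak home links are allowed.

## VI. Fronthaul Allocation with a Per-Slot Budget

We now replace the prices by the hard constraint studied in [2].

**Problem 2 (Budgeted Allocation).** Given $\mathbf H$, $\mathbf w\ge\mathbf 0$ and $C_\Sigma>0$, maximize $W(\mathbf C)$ subject to $\sum_jC_j\le C_\Sigma$.

**Theorem 4 (Reversal under a Budget).**

1. Under SIC, a fraction $1-1/\mathrm e-\epsilon$ of the optimum is attainable in time polynomial in $K$, $C_\Sigma$ and $1/\epsilon$. For every fixed $\epsilon>0$, attaining a fraction $1-1/\mathrm e+\epsilon$ is NP-hard, even with $C_\Sigma=O(K)$.
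2. Under ZF, suppose that a polynomial-time algorithm attains a constant fraction greater than $253\rho$ of the optimum. Then one can distinguish, in polynomial time, graphs with a $k$-clique from graphs whose $k$-vertex subgraphs all have at most $\rho\binom k2$ edges.

*Proof:* See Appendix E.

The algorithm in part 1 combines the idea of [4] with that of [17], and our contribution there is the matching lower bound. By [8, Theorem 1], the task in part 2 has no polynomial-time algorithm for any constant $\rho>0$, assuming that 3SAT on $n$ variables has no $O(2^{n^{1-c}})$-time algorithm for any $c>0$. Under that hypothesis, the ZF problem has no constant-factor approximation.

## VII. Conclusions

For short slots, weak coupling is not needed for efficient delay-aware fronthaul allocation under ZF, and it does not suffice under SIC. Under ZF the links are complements, so priced allocation is a minimum cut while budgeted allocation contains densest subgraph. Under SIC they are substitutes, and the two problems behave as set cover and maximum coverage. These are worst-case results, and we have not evaluated Algorithm 1 numerically. The ZF problem with long slots remains open, as does the linear MMSE receiver, whose filter depends on $\mathbf C$.

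## Appendix A: Proof of Lemma 1

Under ZF, for $i\ne j$ and $\mathbf C>\mathbf 0$,

$$\frac{\partial^2R_k}{\partial C_i\partial C_j}=\phi''(Z_k)\,|S_{ki}|^2|S_{kj}|^2\,\frac{dN_i}{dC_i}\frac{dN_j}{dC_j}\ge0,$$

because $\phi$ is convex and both derivatives are negative. Supermodularity extends to $\mathbf C\ge\mathbf 0$ by continuity.

Under SIC, order the weights as $w_1\ge\dots\ge w_K\ge w_{K+1}=0$. The region (2) is a polymatroid, so, as in [2],

$$W=\sum_i(w_i-w_{i+1})\log\det\mathbf M_i,\qquad\mathbf M_i=\mathbf I+P\sum_jp_j\mathbf h_{ji}^H\mathbf h_{ji},$$

where $\mathbf h_{ji}=(H_{j1},\dots,H_{ji})$. This is concave in $\mathbf p$. The derivative of $\ln\det\mathbf M_i$ in $p_j$ is $P\mathbf h_{ji}\mathbf M_i^{-1}\mathbf h_{ji}^H$, which is nonnegative and nonincreasing in $\mathbf p$. Finally, $p_j$ is an increasing function of $C_j$ alone. ∎

## Appendix B: Proof of Theorem 1

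Define

$$\Psi(\mathbf C,\mathbf r)=\sum_kw_k\big[a(r_k)-b(r_k)Z_k(\mathbf C)\big]-\boldsymbol\gamma\cdot\mathbf C$$

on the grid $C_j\in\{\Delta,\dots,m\Delta\}$, $r_k\in\{0,\Delta,\dots,m\Delta\}$. Tangents lie below $\phi$, so $\Psi(\mathbf C,\mathbf r)\le F(\mathbf C)$.

*1. A minimum cut maximizes $\Psi$.* In a finite cut, the source side contains an initial segment of each chain. Finite cuts therefore correspond bijectively to grid points: $u_{ki}$ is on the source side iff $i\Delta\le r_k$, and $v_{jl}$ is on the source side iff $l\Delta\le C_j$. By telescoping, the four finite arc types contribute

$$\sum_kw_k[a(m\Delta)-a(r_k)],\quad\sum_kw_kb(r_k)Z_k^0,\quad\sum_kw_kb(r_k)[Z_k(\mathbf C)-Z_k^0],\quad\sum_j\gamma_j(C_j-\Delta).$$

Their sum is a constant minus $\Psi(\mathbf C,\mathbf r)$.

*2. The grid loses little.* Given any $\mathbf C\ge\mathbf 0$, set $C_j'=\min\{m\Delta,\ \Delta\lfloor C_j/\Delta\rfloor+\Delta\}$. Then $C_j'\le C_j+\Delta$. Either $C_j'\ge C_j$, or $C_j'=m\Delta$. In the second case $N_j'\le(2^\Delta-1)N_0$, by the choice of $m$. In both cases $N_0+N_j'\le2^\Delta(N_0+N_j)$. Hence $Z_k'\le2^\Delta Z_k$ and $R_k'\ge R_k-\Delta$.

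Set $r_k=\Delta\lfloor R_k'/\Delta\rfloor$. This lies on the grid because $R_k^{\max}\le m\Delta$. Since $\phi(Z_k')\ge r_k$, the point $Z_k'$ is not to the right of the point of tangency. Therefore

$$a(r_k)-b(r_k)Z_k'\ge r_k\ge R_k-2\Delta,$$

which also holds when $r_k=0$. Thus $\Psi(\mathbf C',\mathbf r)\ge F(\mathbf C)-\Delta(2\sum_kw_k+\Gamma)$. Combining this with step 1 and $F\ge\Psi$ gives the bound.

The graph has at most $2Km+2$ nodes, and a minimum cut takes a cubic number of operations [18]. ∎

## Appendix C: Proof of Theorem 2

Let $F^*(\mathbf w)=\mathbb E[\max_{\mathbf C}F(\mathbf C)]$, with the expectation taken over $\mathbf H$.

*1. Lower bounds on $F^*$ and $\theta^*$.* Take any policy of finite cost $J$. Along some sequence $T\to\infty$, $\mathbb E\sum_kQ_k(T)$ is bounded. Since

$$Q_k(T)\ge\tau\sum_{t<T}\big(A_k(t)-R_k(t)\big),\tag{6}$$

the average of $\mathbb E R_k(t)$ over $t<T$ is at least $\lambda_k-o(1)$ along this sequence. By (3), it follows that $\theta^*\ge\theta_0$.

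For fixed $\mathbf w\geq\mathbf 0$, every slot satisfies $F^*(\mathbf w)\ge\mathbb E[\mathbf w\cdot\mathbf R(t)-\boldsymbol\gamma\cdot\mathbf C(t)]$. Averaging gives $F^*(\mathbf w)\ge\mathbf w\cdot\boldsymbol\lambda-J$, and hence

$$F^*(\mathbf w)\ge\mathbf w\cdot\boldsymbol\lambda-\theta^*.$$

Assumption 4 gives $F^*(\mathbf w)\ge(1+\sigma)\mathbf w\cdot\boldsymbol\lambda-C_0\Gamma$. Together with (3), it also gives $\sum_k\lambda_k\le KC_0$. Hence $G_1\ge1/\sigma$, $\eta\le\sigma$ and $\Delta\le\eta C_0$. Mixing the two bounds on $F^*$ with weights $1-\eta/\sigma$ and $\eta/\sigma$ yields

$$F^*(\mathbf w)\ge(1+\eta)\mathbf w\cdot\boldsymbol\lambda-\theta^*-\eta G_1\theta_0.\tag{7}$$

*2. Drift.* Let $\Phi(t)=\sum_k\beta_kQ_k(t)^2/(\tau\eta\lambda_k^2)$. Under Algorithm 1, (4) and Theorem 1 give

$$\mathbb E\big[\Phi(t+1)-\Phi(t)+\boldsymbol\gamma\cdot\mathbf C(t)\,\big|\,\mathbf Q(t)\big]\le\frac{\tau G_2\theta_0}\eta+\mathbf w\cdot\boldsymbol\lambda-F^*(\mathbf w)+2\Delta\sum_kw_k+\Delta\Gamma.$$

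Now use (7), together with $2\Delta\sum_kw_k\le\frac\eta2\mathbf w\cdot\boldsymbol\lambda$ and $\Delta\Gamma\le\eta G_1\theta_0$. The right side is at most

$$\theta^*+\Big(2\eta G_1+\frac{\tau G_2}\eta\Big)\theta_0-\frac\eta2\,\mathbf w\cdot\boldsymbol\lambda .$$

By the choice of weights, $\frac\eta2\mathbf w\cdot\boldsymbol\lambda=\sum_k\beta_kQ_k(t)/\lambda_k$. Take expectations and sum over $t<T$. Since $\Phi(0)=0\le\Phi(T)$,

$$J_T\le\theta^*+(2\eta G_1+\tau G_2/\eta)\theta_0.$$

Substituting $\eta=\epsilon/(4G_1)$ and using $\theta_0\le\theta^*$ proves the bound. The operation count follows from Theorem 1. ∎

## Appendix D: Proof of Theorem 3

### 1. A Covering Problem of Bounded Degree

The next lemma is the reduction of Lund and Yannakakis [19]. We include the argument because we need the degree bounds.

**Lemma 2 (Gap Covering).** For every $c\ge1$, there are $d\ge2$ and $\zeta\in(0,1)$ with the following property. Consider an integer $q$ and a family of at most $dq$ subsets of an $n$-element universe, where $q\le n\le dq$. Each set has at most $d$ elements, and each element lies in at most $d$ sets. It is NP-hard to distinguish:

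- YES: some $q$ sets cover the universe.
- NO: any $cq$ or fewer sets leave at least $\zeta n$ elements uncovered.

*Proof:* We use label cover in its bounded-degree form [20], [21]. An instance is a regular bipartite graph of constant degree, with label sets $\Sigma_1,\Sigma_2$ of constant size and a map $\pi_f:\Sigma_1\to\Sigma_2$ on each edge $f$. (The two degrees are made equal by duplicating vertices.) For any fixed $\epsilon'>0$ and suitable constants, it is NP-hard to distinguish whether some labeling satisfies all edges or every labeling satisfies at most a fraction $\epsilon'$. Take $\epsilon'=1/(256c^2)$, and let $q$ be the number of vertices.

The elements are the pairs $(f,z)$ with $z\in\{0,1\}^{\Sigma_2}$. A left vertex with label $\ell$ gives the set of all $(f,z)$ with $f$ incident to it and $z_{\pi_f(\ell)}=1$. A right vertex with label $\ell$ gives the set of all $(f,z)$ with $f$ incident to it and $z_\ell=0$. The size bounds hold for a constant $d$, and a satisfying labeling gives a cover by $q$ sets.

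In the other case, a choice of at most $cq$ sets assigns a list of labels to each vertex. At most $q/8$ lists are longer than $8c$, and their vertices meet at most a quarter of the edges. Drawing one label from each nonempty list shows that at most a fraction $64c^2\epsilon'=1/4$ of the edges have two short lists containing a consistent pair. So at least half of the edges have no consistent pair. For such an edge $f$, let $z$ be the indicator of the right list. Then $(f,z)$ is uncovered, and we may take $\zeta=2^{-|\Sigma_2|-1}$. ∎

### 2. The Network

We may assume that $\kappa$ is an integer. Apply Lemma 2 with $c=64\kappa$. Greedily color the elements with colors $\chi(i)\in\{1,\dots,D\}$, $D=d^2$, so that the elements of each set have distinct colors. Fix an integer $M\ge20/\zeta$ and an even integer $\alpha_0\ge3d+10+\log(1/\delta_0)$. Set

$$\alpha_i=M^{\chi(i)}\alpha_0,\qquad\Lambda=2M^D\alpha_0.$$

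Then $M\alpha_0\le\alpha_i\le\Lambda/2$ and $2+d2^{\Lambda/2}\le2^{\Lambda-4}$.

There is one cell for each element $i$ and one for each set $s$, so $K\le2dq$. Let $N_0=1$, $P=2^\Lambda$, $L_{kk}=1$ and $\beta_k=1$. The only nonzero cross gains are

$$L_{si}=2^{\alpha_i-\Lambda}\le\delta_0\quad\text{for }i\in s.$$

The loads and prices are

$$\lambda_i=(1-2/M)\alpha_i,\qquad\lambda_s=1,\qquad\gamma_i=8\kappa\Lambda/\alpha_0,\qquad\gamma_s=1.$$

Each $A_k$ equals $0$ or $2\lambda_k$ with equal probability. Let $B$ be a constant that bounds all $B_k$, and let $\tau_1=\Lambda/(dB)$.

Write $g_{kj}=|\widetilde H_{kj}|^2$. For independent unit exponentials $g$ and $g'$,

$$\mathbb E\log g\ge-1,\qquad\mathbb E\log(1+g)\le1,\qquad\mathbb E\log(1+g/g')=\log\mathrm e<2.$$

By Jensen's inequality, for any positive random variable $I$,

$$\mathbb E\log(1+2^\alpha g/I)\ge\alpha-1-\log\mathbb EI.\tag{8}$$

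### 3. YES Instances Have $\theta^*\le3q\Lambda$

Fix a cover by $q$ sets. In every slot, put $C_i=0$ for all elements. Choose $C_s$ so that $N_s=1$ for the sets of the cover, and $N_s=2^{\Lambda-4}$ for the other sets. Since $\mathbb E[1+Y_s]\le2^{\Lambda+1}$, Jensen's inequality gives $\mathbb EC_s\le\Lambda+1$ and $\mathbb EC_s\le6$, respectively. The fronthaul cost is at most $q(\Lambda+1)+6dq\le2q\Lambda$.

Decode the set UEs first, and then the element UEs in decreasing order of color. Decode UE $s$ from RU $s$ alone, and UE $i$ from one RU $s\ni i$ of the cover. The resulting rates are dominated by a vertex of (2), so they are feasible.

For UE $s$, the interference plus noise has mean at most $2^{\Lambda-3}$. By (8), $\mathbb ER_s\ge2=\lambda_s+1$. For UE $i$, only elements of lower color remain at its RU, so the mean is at most $(d+2)2^{\alpha_i/M}$. By (8),

$$\mathbb ER_i\ge\alpha_i-1-\alpha_i/M-\log(d+2)\ge\lambda_i+1.$$

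These rates are independent of the current queues. By (4), the time average of $\mathbb EQ_k(t)$ is at most $\tau B/2$. Since $\lambda_k\ge1$, the delay cost is at most $K\tau B/2\le q\Lambda$.

### 4. A Cheap Policy Reveals a Cover

Call a set $s$ *open* in a slot if $C_s>\Lambda/2$. Call the slot a *witness* if at most $cq$ sets are open and they leave fewer than $\zeta n$ elements uncovered. A NO instance has no witness.

**Lemma 3 (Witness Slots).** Let $X=4\kappa q\Lambda$, and let $T\ge16\kappa\Lambda M/\tau$ be even. If $J_T(\Omega)\le X$, then with probability at least $1/2$, one of the first $T$ slots is a witness.

*Proof:* The single-user constraint in (2) is

$$R_i\le\log\Big(1+\sum_j\frac{P|H_{ji}|^2}{1+N_j}\Big).$$

The term $j=i$ is at most $2^{C_i}-1$. The term of a set $s\ni i$ is at most $2^{\alpha_i}g_{si}$. If $s$ is not open, then $N_s\ge2^{\Lambda/2}g_{ss}$, and the term is at most $g_{si}/g_{ss}$. Let $o_i$ be the indicator that $i$ lies in an open set. For every channel realization and every action,

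$$R_i\le C_i+\alpha_io_i+\xi_i,\qquad\xi_i=\sum_{s\ni i}\big[\log(1+g_{si})+\log(1+g_{si}/g_{ss})\big].\tag{9}$$

The variable $\xi_i$ does not depend on the policy, and $\mathbb E\xi_i\le3d\le\alpha_i/M$.

Since $J_T\le X$, some $t_0\in[T/2,T)$ has $\mathbb E\sum_iQ_i(t_0)/\lambda_i\le2X$. Let $\langle\cdot\rangle$ denote the expectation at a uniformly random slot $t<t_0$. Then $\sum_j\gamma_j\langle C_j\rangle\le2X$. This gives

$$\frac1n\sum_i\frac{\langle C_i\rangle}{\alpha_i}\le\frac1M,\qquad\langle\text{number of open sets}\rangle\le16\kappa q=\frac{cq}4.$$

By (6) and $q\le n$,

$$\frac1n\sum_i\frac{\langle R_i\rangle}{\lambda_i}\ge1-\frac{2X}{n\tau t_0}\ge1-\frac1M,\qquad\text{so}\qquad\frac1n\sum_i\frac{\langle R_i\rangle}{\alpha_i}\ge1-\frac3M.$$

Divide (9) by $\alpha_i$ and average. The mean uncovered fraction is at most $5/M\le\zeta/4$. By Markov's inequality, each of the two conditions for a witness fails with probability at most $1/4$. ∎

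### 5. The Two Claims

If $\theta^*<X$, some policy has $J_T\le X$ for all large $T$, and Lemma 3 produces a witness. So NO instances have $\theta^*\ge4\kappa q\Lambda$, while YES instances have $\theta^*\le3q\Lambda$. This proves claim 1.

For claim 2, simulate the policy for the constant number of slots in Lemma 3, sampling the digits of $\mathbf H$ with negligible statistical error. Accept if a witness occurs. A NO instance is never accepted. On a YES instance, $J_T\le3\kappa q\Lambda\le X$, so it is accepted with probability at least $1/2-o(1)$. Hence NP = RP.

For the equal-price variant in Remark 3, set $\gamma_i=1$ and $L_{ii}=2^{-\Lambda}$. Step 3 is unchanged. In (9), $C_i$ may be replaced by $\log(1+g_{ii})$, whose mean is at most $1\le\alpha_i/M$. The rest of the argument is the same.

### 6. The Networks Satisfy Assumption 4

Take $C_0=2\Lambda$, so that $\mathbb EN_j\le1$ for all $j$. The matrix $\mathbf H$ is block triangular, and inverting it gives

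$$Z_i=\frac{1+N_i}{g_{ii}},\qquad Z_s=\frac1{g_{ss}}\Big[1+N_s+\sum_{i\in s}L_{si}\frac{g_{si}}{g_{ii}}(1+N_i)\Big].$$

The bracket is at most $(1+N_s)\prod_{i\in s}(1+N_i)(1+g_{si}/g_{ii})$. Hence $\mathbb ER_i\ge\Lambda-2\ge2\lambda_i$ and $\mathbb ER_s\ge\Lambda-2-3d\ge2\lambda_s$. So $\sigma=1$ is valid. Since $\theta_0\ge K$, we have $G_1\le2\Lambda\max_j\gamma_j$ and $G_2\le B$. ∎

## Appendix E: Proof of Theorem 4

*1. The algorithm under SIC.* Assume $\epsilon<1$. Let $\psi=1-\epsilon/(1+C_\Sigma)$ and $\Delta=(1-\psi)C_\Sigma/K$. For $0\le C\le C_\Sigma$, the concavity of $1-2^{-x}$ gives

$$2^{\psi C}-1\ge\psi\,2^{-(1-\psi)C_\Sigma}(2^C-1)\ge(1-\epsilon)(2^C-1).$$

So scaling an optimal allocation by $\psi$ retains a fraction $1-\epsilon$ of each $p_j$. By Lemma 1 and $W(\mathbf 0)=0$, it retains that fraction of $W$. Rounding the result up to multiples of $\Delta$ stays within the budget.

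Take the items $(j,l)$ with $1\le l\le C_\Sigma/\Delta$, where item $(j,l)$ costs $l\Delta$. A collection of items gives link $j$ the largest of its chosen levels. By Lemma 1, the gain from adding an item is nonnegative and does not increase as the collection grows. Hence $W$ is a monotone submodular set function. Sviridenko's algorithm [17] maximizes such a function under a knapsack constraint to within $1-1/\mathrm e$ in polynomial time.

*2. Hardness under SIC.* We use Feige's theorem [21] in the form stated in [22, Section 4.2]. For each $\epsilon'>0$, it applies to set systems in which every set has the same constant size $n/q$ and every element lies in a constant number of sets. It is NP-hard to distinguish whether $q$ sets cover all $n$ elements, or any $q$ sets cover at most a fraction $1-(1-1/q)^q+\epsilon'$. Let $d$ bound both constants.

Build the network of Appendix D with $\delta_0=1$, a large constant $M$, and these changes:

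$$\widetilde H_{kj}=1,\quad\Lambda=M^{D+1}\alpha_0,\quad L_{ii}=2^{-\Lambda},\quad w_i=1/\alpha_i,\quad w_s=0,\quad C_\Sigma=q(\Lambda+1).$$

In the YES case, put $N_s=1$ on the cover and switch off all other links. This meets the budget. The decoding order of Appendix D gives $R_i\ge(1-2/M)\alpha_i$, so $W\ge(1-2/M)n$.

In the NO case, call $s$ open if $C_s>(1-1/M)\Lambda$. At most $(1+3/M)q$ sets are open. Every other set has $N_s\ge2^{\Lambda/M}\ge2^{\alpha_i}$ for all $i$. The single-user constraint then gives $R_i\le\alpha_io_i+\log(d+2)$, so $w_iR_i\le o_i+1/M$. Therefore

$$W\le\big(1-(1-1/q)^q+\epsilon'+4/M\big)n.$$

We may assume that $q$ is large. Taking $M$ large and $\epsilon'$ small proves the claim.

*3. Hardness under ZF.* Take a graph with $n$ vertices and at least one edge, and let $3\le k\le n$. Use one special cell $*$, one cell per vertex and one cell per edge. Let $P=N_0=1$, $\Lambda=2n^2$ and $C_\Sigma=(k+3)\Lambda$. Edge UEs have weight 1, and the other UEs have weight 0. The noiseless received signals are

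$$y_*=2^{\Lambda/2}x_*,\qquad y_v=2^{\Lambda/2}x_*+x_v,\qquad y_f=x_f+x_u+x_v\quad\text{for }f=\{u,v\}.$$

Then $x_f=y_f-y_u-y_v+2y_*$, so

$$Z_f=7+N_f+N_u+N_v+4N_*,\qquad R_f<1.$$

Suppose that there is a $k$-clique. Give $\Lambda+1$ bits to $*$ and to each clique vertex, and 3 bits to each clique edge. This meets the budget and makes each of these quantization noises at most 1. Thus $W\ge\binom k2\log\frac{15}{14}\ge\frac1{11}\binom k2$.

Suppose instead that every $k$ vertices span at most $\rho\binom k2$ edges. Then $\rho\binom k2\ge1$, since the graph has an edge. In any feasible allocation, at most $4k$ vertices receive more than $\Lambda/2$ bits. By averaging, they span at most $\rho\binom{4k}2\le22\rho\binom k2$ edges. Every other edge has an endpoint $v$ with $N_v\ge2^{n^2}$, and all such edges together contribute at most 1. Hence $W\le23\rho\binom k2$.

An algorithm attaining more than a fraction $253\rho$ of the optimum therefore separates the two cases. ∎
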